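\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathptmx,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{construction}[theorem]{Construction}

\newcommand{\score}{\mathit{score}}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\Zq}{\mathbb{Z}_q}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\yes}{\emph{Yes-instances:} }
\newcommand{\no}{\emph{No-instances:} }

\title{The Limits of Bucklin Voting's Resistance to Robust Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A voting system resists a type of electoral control if it is NP-hard to
decide whether an action of that type achieves the chair's goal. Bucklin
voting is known to resist at least 19 of the 22 standard types. We ask how
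much of these 19 resistances remains if the chair is promised an action
that works even when $r$ of the $n$ votes are replaced in every subelection.

For the six types of adding or deleting candidates, hardness persists for
$r=(1/2-\varepsilon)n$ with any fixed $\varepsilon>0$, and the constant
$1/2$ is optimal unless $\mathrm{P}=\np$. For the eight types of
partitioning candidates, and for constructive partition of voters when ties
promote, it persists for some $r$ linear in~$n$. For the other five types,
which include partition of voters when ties eliminate, it persists for every
constant multiple of $\sqrt{n\log n}$, and for no faster-growing $r$ unless
NP has subexponential algorithms. Thus the two tie-handling rules, for which
constructive partition of voters had been proved hard by one and the same
reduction, offer very different protection.
\end{abstract}

\section{Introduction}

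In \emph{electoral control}, the chair of an election adds, deletes, or
partitions candidates or voters in order to make some candidate win or lose.
Bartholdi et al.~\cite{BTT92} proposed computational hardness as a defense
against the first goal, and Hemaspaandra et al.~\cite{HHR07} extended the
approach to the second. A voting system is called resistant to a control
type if the chair's problem is NP-hard.

Bucklin voting does very well by this measure. Erd\'elyi, Piras, and
Rothe~\cite{EPR10} proved it resistant to 18 of the 22 standard control
types and vulnerable to two. Erd\'elyi et al.~\cite{EFRS15} give a
nineteenth resistance, to destructive partition of voters when ties
eliminate, as well as parameterized hardness results.

In the reductions of~\cite{EPR10}, however, the intended attack succeeds by
a single point. A chair who has misjudged a few voters has little use for
such an attack. He or she wants one that tolerates errors, and these
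reductions leave open whether tolerant attacks are hard to find. Cloning all
voters does not settle the matter. It never increases the tolerated
\emph{fraction} of errors, and in voter control the chair may separate the
clones.

In this paper, we determine for each of the 19 resistances how many replaced
votes it survives, under standard complexity assumptions. For adding and
deleting candidates the answer is almost half of all votes, although anyone
who replaces more than half dictates the result. For five types of voter
control it is of order $\sqrt{n\log n}$ only. The exception in voter control
is constructive partition of voters when ties promote. One might expect
ties to be irrelevant once many votes can change. But Bucklin's successive
levels can be arranged so that the chair cannot avoid a large tie, and so
that the tied candidates record which voters were put into a subelection.
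This gives resistance up to a linear number of replaced votes.

Our measure of robustness is essentially the margin of victory (see
Xia~\cite{Xia12}) of the controlled election. Bui et al.~\cite{BCLN25} study
a different relaxation, approximating the size of a control action, for
plurality, approval, and Condorcet voting. Closest to our algorithm is the
work of Kouteck\'y et al.~\cite{KMVS26}, who use linear programming to solve
control by deleting voters for a variant of Bucklin voting with a continuum
of voters. We round programs of a similar kind. Our square-root lower bound
uses an idea of Charikar, Newman, and Nikolov~\cite{CNN11}, who combine the
constraints of a gap problem with signs to prove discrepancy hard to
approximate. Construction~\ref{con:partition} is a reweighted version of the
main construction of~\cite{EPR10}.

Section~\ref{sec:prelim} defines Bucklin voting, the control types, and
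robustness. Section~\ref{sec:results} states and proves the results, and
Section~\ref{sec:concl} lists open questions. The known theorems that we use
are stated in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Elections and Voting Systems}

An election $(C,V)$ consists of a set $C$ of candidates and a list $V$ of
votes, each a linear order of~$C$. The \emph{level~$i$ score}
$\score^i(a)$ counts the votes that have $a$ in one of their first $i$
positions; thus $\score^0(a)=0$. Candidate $a$ has a \emph{majority on
level~$i$} if $\score^i(a)>|V|/2$. In \emph{Bucklin voting}, the election is
decided on the first level $\ell$ on which someone has a majority, and the
candidates with the highest level~$\ell$ score are its \emph{level~$\ell$
winners}. An election without voters has no winner. \emph{Fallback voting}
extends this rule to votes that rank only the approved candidates; if nobody
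ever has a majority, the most approved candidates win.

We use three simple facts throughout. A level~$\ell$ winner occupies
position $\ell$ in some vote. A candidate who alone has a majority on some
level is the unique winner. Replacing $r$ votes changes each score by at
most~$r$.

A set occurring in a vote is listed in a fixed order, and ``$\cdots$''
stands for all remaining candidates. The symbol $\ast^i$ stands for $i$
\emph{dummies}. These are new candidates created for this one vote, and all
other votes list them in their final part ``$\cdots$''. We write
$[k]=\{1,\dots,k\}$.

\subsection{Types of Electoral Control}

We use the definitions of~\cite{EPR10}. The chair's goal is that a
distinguished candidate be the unique winner (\emph{constructive} control)
or not be the unique winner (\emph{destructive} control). The possible
actions are as follows.
\begin{itemize}
\item \emph{Adding candidates} from a pool of spoilers, with or without a
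limit on their number, or \emph{deleting} a limited number of candidates. In
the destructive case the distinguished candidate cannot be deleted.
\item \emph{Adding} a limited number of voters from a pool, or
\emph{deleting} a limited number of voters.
\item \emph{Partition of candidates} into $C_1$ and $C_2$. The winners of
$(C_1,V)$ meet all of $C_2$ in a final round. In \emph{run-off partition}
they meet the winners of $(C_2,V)$ instead.
\item \emph{Partition of voters} into $V_1$ and $V_2$. The winners of
$(C,V_1)$ and $(C,V_2)$ meet in a final round.
\end{itemize}
All of $V$ votes in a final round. In model TP (``ties promote'') all
winners of a subelection advance, and in model TE (``ties eliminate'') only
a unique winner does. We let $n\geq1$ and $m\geq2$ be the numbers of voters
and candidates in an instance, pools included.

\subsection{Robustness and Resistance with a Margin}

A control action leads to one, two, or three elections being held. Suppose
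that, in each of them separately, an adversary may replace at most $r$ votes
by arbitrary votes. The action is \emph{$r$-robust} if it achieves the
chair's goal whatever the adversary does. A $0$-robust action is called
\emph{successful}.

A voting system is \emph{resistant with margin $r(n)$} to a control type if
some polynomial-time reduction from an NP-complete problem maps
yes-instances to instances with an $r(n)$-robust action, and no-instances to
instances without any successful action. Margin $0$ is ordinary
NP-hardness. Resistance with margin $r(n)$ implies that it is NP-hard to
find even a successful action when an $r(n)$-robust one is promised.

\section{Results}\label{sec:results}

\subsection{Overview}

Table~\ref{tab:results} summarizes the following theorem, which covers all
19 resistances of~\cite{EPR10,EFRS15}.

\begin{theorem}\label{thm:main}
Bucklin voting has the following properties.
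\begin{enumerate}
\item For each fixed $0<\varepsilon<1/2$, it is resistant with margin
$(1/2-\varepsilon)n$ to the six types of control by adding or deleting
candidates.
\item For some constant $\gamma>0$, it is resistant with margin $\gamma n$
to the eight types of control by partition or run-off partition of
candidates, and to constructive control by partition of voters in model TP.
\item Unless $\mathrm{P}=\np$, it is resistant with margin $n/2+1$ to none
of these 15 types.
\item For each constant $\lambda>0$, it is resistant with margin
$\lambda\sqrt{n\ln n}$ to constructive control by adding voters and by
deleting voters, and to constructive and destructive control by partition of
voters in model TE.
\item There is a constant $\lambda_0$ such that, for these five types, a
successful action can be found in polynomial time whenever a
$\lambda_0\sqrt{n\ln m}$-robust action exists. None of the five resistances
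holds with a margin $\omega(\sqrt{n\ln n})$, unless every NP problem can be
solved in time $O(2^{s^\theta})$ for every $\theta>0$, where $s$ is the
input length.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}
\hline
Control by & Constructive & Destructive\\ \hline\hline
Adding Candidates (limited or unlimited) & $\approx n/2$ & $\approx n/2$\\ \hline
Deleting Candidates & $\approx n/2$ & $\approx n/2$\\ \hline
Partition of Candidates (TE or TP) & $\Theta(n)$ & $\Theta(n)$\\ \hline
Run-off Partition of Candidates (TE or TP) & $\Theta(n)$ & $\Theta(n)$\\ \hline
Adding Voters & $\Theta(\sqrt{n\log n})$ & in P~\cite{EPR10}\\ \hline
Deleting Voters & $\Theta(\sqrt{n\log n})$ & in P~\cite{EPR10}\\ \hline
Partition of Voters (TE) & $\Theta(\sqrt{n\log n})$ & $\Theta(\sqrt{n\log n})$\\ \hline
Partition of Voters (TP) & $\Theta(n)$ & not treated\\ \hline
\end{tabular}
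\caption{The margins up to which Bucklin voting resists control. The upper
limits rest on the complexity assumptions in Theorem~\ref{thm:main}.}
\label{tab:results}
\end{table}

Part~3 is immediate. With $\lfloor n/2\rfloor+1$ replacements the adversary
chooses the winner of every election that has a voter. A robust action then
exists only if the goal is constructive and the chair can leave the
distinguished candidate without any opponent from the start, which is easy
to check. Section~\ref{sec:cand} proves the other claims on candidate
control, and Section~\ref{sec:voter} those on voter control.

Our reductions use only two properties of a replaced vote: it changes each
score by at most one, and it has at most one candidate in each position.
Both also hold for fallback votes.

\begin{corollary}
Parts 1, 2, and 4 of Theorem~\ref{thm:main} also hold for fallback voting.
\end{corollary}

\subsection{Gap Matching and Random Signs}

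All reductions start from the following problem. It is NP-hard for suitable
constants $\beta$ and $0<\delta<1$ (Theorem~\ref{thm:petrank}).

\begin{description}
\item[Name:] \textsc{Gap Matching}.
\item[Instance:] A list $e_1,\dots,e_N$ of triples in $\Zq^3$ in which each
value occurs at most $\beta$ times in each coordinate. Two triples
\emph{conflict} if they agree in some coordinate. A \emph{matching} is a set
of triples without conflicts, and it is \emph{perfect} if it has size~$q$.
\item[Question:] Is there a perfect matching (yes-instance), or does every
matching have size at most $(1-\delta)q$ (no-instance)? One of the two is
promised.
\end{description}

We identify triples with their indices. Discarding trivial instances, we
have $q\leq N\leq\beta q$. By listing every triple twice (and
doubling~$\beta$), we may assume that there are at least $q$ conflicting
pairs. By taking disjoint copies, we may assume that $q$ is even and exceeds
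any given constant.

For $S\subseteq[N]$, $d\in[3]$, and $x\in\Zq$, let $\cov^S_d(x)$ count the
$j\in S$ with $e_j(d)=x$. Let $u(S)$ count the pairs $(d,x)$ with
$\cov^S_d(x)=0$.

\begin{lemma}\label{lem:gap}
In a no-instance, every $S\subseteq[N]$ contains at least
$|S|-(1-\delta)q$ conflicting pairs and satisfies
\[
u(S)+2|S|\geq(2+\delta)q
\qquad\text{and}\qquad
\sum_{d,x}|\cov^S_d(x)-1|\geq\delta q .
\]
\end{lemma}

\begin{proof}
Deleting one triple from each conflicting pair leaves a matching, which
gives the first claim. Let
$o=\sum_{d,x}\max(\cov^S_d(x)-1,0)=3|S|-3q+u(S)$. One can also obtain a
matching by deleting at most $o$ triples, so $|S|-o\leq(1-\delta)q$.
Eliminating $o$ gives the first inequality. Eliminating $|S|$ gives
$2o+u(S)\geq3\delta q$, and the sum in the second inequality equals
$o+u(S)$.
\end{proof}

Let $\Omega$ be a polynomial-size list of vectors in $\{-1,1\}^{\Zq}$ such
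that any four coordinates of a random member are independent and uniform
(Theorem~\ref{thm:abi}). By appending the negative of every member, we make
$\Omega$ symmetric.

\begin{lemma}\label{lem:signs}
\begin{enumerate}
\item If $0\neq y\in\mathbb{R}^{\Zq}$, then $\langle\sigma,y\rangle\neq0$
for at least a third of all $\sigma\in\Omega$.
\item If $Z_1,\dots,Z_K$ are independent symmetric random variables, each
nonzero with probability at least $1/9$, then their sum takes no value with
probability above $3/\sqrt K$.
\item For $t\in[q]$ one can construct a list $\Omega_t$ of $2^t|\Omega|$
sign vectors such that, for every $y\in\mathbb{R}^{\Zq}$, some
$\sigma\in\Omega_t$ has
$\langle\sigma,y\rangle\geq\|y\|_1\sqrt{t/(6q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $Z=\langle\sigma,y\rangle$ with random $\sigma\in\Omega$, we have
$\mathbb{E}Z^2=\|y\|_2^2$ and $\mathbb{E}Z^4\leq3\|y\|_2^4$. The standard
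fourth moment inequalities
$(\mathbb{E}Z^2)^2\leq\Pr[Z\neq0]\,\mathbb{E}Z^4$ and
$(\mathbb{E}Z^2)^3\leq(\mathbb{E}|Z|)^2\,\mathbb{E}Z^4$ give part~1 and
$\mathbb{E}|Z|\geq\|y\|_2/\sqrt3$.

For part~2, let $J$ count the nonzero $Z_h$. Conditioning on all $|Z_h|$ and
applying Theorem~\ref{thm:erdos} bounds the probability by
$\mathbb{E}[(J+1)^{-1/2}]\leq(\mathbb{E}[1/(J+1)])^{1/2}$. As $J$ dominates
a binomial variable with parameters $K$ and $1/9$, we have
$\mathbb{E}[1/(J+1)]\leq9/(K+1)$.

For part~3, split $\Zq$ into $t$ blocks of size at most $2q/t$. Obtain
$\Omega_t$ by negating any set of blocks in any member of~$\Omega$. Let
$y_1,\dots,y_t$ be the restrictions of $y$ to the blocks. By averaging, some
$\sigma\in\Omega$ has
\[
\sum_i|\langle\sigma,y_i\rangle|\geq\sum_i\|y_i\|_2/\sqrt3
\geq\|y\|_1\sqrt{t/(6q)} .
\]
Now negate the blocks with $\langle\sigma,y_i\rangle<0$.
\end{proof}

\subsection{Candidate Control}\label{sec:cand}

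In the first construction, almost all voters rank $p$ directly ahead
of~$w_0$, and the others give $w_0$ a small head start. To overcome it, $p$
must occupy the \emph{same} position in many votes. Only a perfect matching
makes this possible.

\begin{construction}\label{con:add}
Fix an integer $R>1/\varepsilon$ and let $K=36R^2$. The candidates are $p$,
the set $B=\{b_{i,h,j}: i\in[R],\,h\in[K],\,j\in[N]\}$, the set
$W=\{w_0,\dots,w_k\}$ (in this order) with $k=|B|$, and dummies.

A \emph{probe} consists of an index $i\in[R]$ and a pair
$(d_h,\sigma_h)\in[3]\times\Omega$ for each $h\in[K]$. For such a probe, let
$A=\{b_{i,h,j}:\sigma_h(e_j(d_h))=1\}$, and let $\tau\leq Kq$ be the total
number of entries $1$ in $\sigma_1,\dots,\sigma_K$. Let $H=Kq+k+2$. The
votes are as follows, where $n_1$ is the size of group~1.
\begin{center}
\begin{tabular}{|c||l|c|l|}
\hline
\# & For each \ldots & number of voters & ranking\\ \hline\hline
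1 & probe & $4Rk$ & $A\ \ \ast^{Kq-\tau}\ \ p\ \ W\ \ \ast^{H+k}\ \ \cdots$\\ \hline
2 & & $n_1/R$ & $W\ \ \ast^{H+k}\ \ \cdots$\\ \hline
\end{tabular}
\end{center}
Since $K$ is a constant, this election has polynomial size.
\end{construction}

\begin{lemma}
For fixed $0<\varepsilon<1/2$, Bucklin voting is resistant with margin
$(1/2-\varepsilon)n$ to constructive and destructive control by adding
candidates (limited or unlimited) and by deleting candidates.
\end{lemma}

\begin{proof}
Use Construction~\ref{con:add} with distinguished candidate $p$ in the
constructive cases and $w_0$ in the destructive cases. The limit, if there
is one, is~$k$. The pool of spoilers is~$B$.

\yes Let $S$ be a perfect matching. From $B$, let exactly the $b_{i,h,j}$
with $j\in S$ take part. Each set $A$ then has $\tau$ participating members,
so $p$ is in position $Kq+1$ in all of group~1. On this level $p$ has
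$n_1\geq n-n/R$ points. Everyone else has at most $n_1/R$, since $b_{i,h,j}$
scores only in probes with index~$i$. After $(1/2-\varepsilon)n$
replacements, $p$ is still the only candidate with a majority on this level.

\no Every action leaves out at most $k$ candidates. Let $w$ be the first
participating member of~$W$; in the destructive cases, $w=w_0$. We show that
$w$ is the unique winner.

Every vote has $w$ among its first $H$ positions. Up to level $H$, no dummy
and no member of $B$ has a majority. The other members of $W$ follow $w$ in
every vote and cannot win. It remains to exclude~$p$, if $p$ takes part. For
$\ell\in[H]$, let $\nu_\ell$ count the votes in group~1 with $p$ in
position~$\ell$. Then
\[
\score^\ell(w)-\score^\ell(p)=n_1/R-\nu_\ell .
\]

Fix $i$ and choose the rest of a probe at random. Let $S_h$ be the set of
all $j$ such that $b_{i,h,j}$ takes part, and let
$y_h=\cov^{S_h}_{d_h}-1$. In a vote for this probe that has lost none of its
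own dummies, the position of $p$ is
\[
Kq+1+\sum_{h}\ \sum_{x:\,\sigma_h(x)=1}y_h(x)
=Kq+1+\frac12\sum_h(|S_h|-q)+\frac12\sum_h\langle\sigma_h,y_h\rangle .
\]
No $S_h$ is a perfect matching, so $y_h\neq0$ for at least one choice
of~$d_h$. By Lemma~\ref{lem:signs}, the independent symmetric variables
$\langle\sigma_h,y_h\rangle$ are nonzero with probability at least $1/9$,
and the position equals $\ell$ with probability at most $3/\sqrt K=1/(2R)$.
At most $k\leq n_1/(4R)$ votes have lost a dummy of their own. Hence
$\nu_\ell\leq3n_1/(4R)$, and $w$ has more points than $p$ on every level up
to~$H$.
\end{proof}

For partition of candidates, we give new multiplicities to the six kinds of
votes used in~\cite{EPR10}.

\begin{construction}\label{con:partition}
Let $g=\lfloor\delta q/2\rfloor$, $B=\{b_1,\dots,b_N\}$, and
$B_{d,x}=\{b_j:e_j(d)=x\}$. The candidate set is $B\cup\{c,w,z\}$, and there
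are $n=32N+3q$ voters.
\begin{center}
\begin{tabular}{|c||l|c|l|}
\hline
\# & For each \ldots & number of voters & ranking\\ \hline\hline
1 & & $6N-2q-g$ & $c\ \ z\ \ B\ \ w$\\ \hline
2 & & $10N+2q+g$ & $c\ \ w\ \ z\ \ B$\\ \hline
3 & & $10N$ & $w\ \ c\ \ z\ \ B$\\ \hline
4 & $(d,x)\in[3]\times\Zq$ & $1$ & $z\ \ B_{d,x}\ \ c\ \ w\ \ \cdots$\\ \hline
5 & $j\in[N]$ & $2$ & $z\ \ b_j\ \ w\ \ c\ \ \cdots$\\ \hline
6 & & $4N$ & $z\ \ w\ \ c\ \ B$\\ \hline
\end{tabular}
\end{center}
\end{construction}

\begin{lemma}
Bucklin voting is resistant with margin $\Omega(n)$ to all eight types of
control by partition or run-off partition of candidates.
\end{lemma}

\begin{proof}
Use Construction~\ref{con:partition}, distinguishing $w$ in the constructive
cases and $c$ in the destructive cases. Whenever $c$ and $w$ both take part,
each has at least $20N$ points on level~2, and everyone else has at most
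$13N$. If the participants are $c$, $w$, $z$, and the $b_j$ with $j\in S$,
then
\begin{equation}\label{eq:diff}
\score^2(c)-\score^2(w)=(6N-2q-g)+u(S)-2(N-|S|)-4N=u(S)+2|S|-2q-g .
\end{equation}

\yes Let $S$ be a perfect matching and
$C_1=\{c,w,z\}\cup\{b_j:j\in S\}$. In $(C_1,V)$ all level~1 scores are at
most $16N=n/2-3q/2$, and $w$ leads $c$ by $g$ on level~2. So $w$ is the
unique winner after any $r<g/2$ replacements. All other finalists belong
to~$B$, so groups 2 and~3 give $w$ a level~1 majority in the final round,
again despite $r$ replacements. Note that $g=\Omega(n)$.

\no It suffices to show that $c$ is the unique winner of $(C',V)$ for every
$C'$ containing~$c$. If $w\notin C'$, then $c$ is first in groups 1--3. If
$C'=\{c,w\}$, then $c$ is first in groups 1, 2, and~4. Both are majorities.

Otherwise $w\in C'$ and $|C'|\geq3$. Since $w$ is first in at most $16N<n/2$
votes, it is enough that $c$ leads $w$ on level~2. If $z\in C'$, the lead is
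at least $\delta q-g>0$ by \eqref{eq:diff} and Lemma~\ref{lem:gap}. If
$z\notin C'$, then group~1 gives points to $c$ but not to $w$, and only
group~5 can do the opposite. The lead is then at least $4N-2q-g>0$.
\end{proof}

\subsection{Voter Control}\label{sec:voter}

\subsubsection*{Resistance with margin $\sqrt{n\log n}$}

A chair who controls the voters may form subelections of any size. We
therefore need a gap that is proportional to the size of the chosen set.

A \emph{token} is either one of the $N$ triples or one of $q$
\emph{counterweights}, one for each $x\in\Zq$. Let $\pi_1,\dots,\pi_k$ be
the expanding permutations of Theorem~\ref{thm:expander}, where $k$ is now a
constant. Each of $3+k$ \emph{views} gives every token a value in~$\Zq$. In
view $d\leq3$, triple $j$ has value $e_j(d)$ and counterweight $x$ has
value~$x$. In view $3+h$, triple $j$ has value $e_j(1)$ and counterweight
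$x$ has value $\pi_h(x)$.

For a set $T$ of tokens, let $y^T_f(x)$ be the number of triples in $T$ with
value $x$ in view~$f$, minus the number of such counterweights. If $T$
consists of a perfect matching and all counterweights, then $y^T_f=0$ for
every~$f$.

\begin{lemma}\label{lem:tokens}
There is a constant $\eta>0$ such that, in a no-instance, every set $T$ of
tokens has $\|y^T_f\|_1\geq\eta|T|$ for some view~$f$.
\end{lemma}

\begin{proof}
Let $T$ consist of the triples $S$ and the counterweights~$Q$, and let
$Y=\max_f\|y^T_f\|_1$. Summing the entries of $y^T_1$ gives
$|S|\leq|Q|+Y$. The vector $y^T_1-y^T_{3+h}$ is the difference of the
indicator vectors of $\pi_h(Q)$ and~$Q$. So $|\pi_h(Q)\setminus Q|\leq2Y$,
and expansion gives $\min(|Q|,q-|Q|)=O(Y)$.

If $|Q|\leq q/2$, it follows that $|T|=O(Y)$. Otherwise,
Lemma~\ref{lem:gap} gives $\delta q\leq3Y+3(q-|Q|)=O(Y)$, and
$|T|\leq(\beta+1)q=O(Y)$.
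\end{proof}

\begin{construction}\label{con:voter}
For a constant $\kappa\geq1$, let $t=\lceil\kappa\ln q\rceil$ and
$D=\lfloor\eta\sqrt{qt}/5\rfloor$. For large $q$ we have $t\leq q$ and
$1\leq D\leq q/4$. Group~1 has one voter for each token and $2D$
\emph{free} voters, so its size is $M=N+q+2D$. The candidates are $p$, $c$,
$z$, dummies, and a set $B$ of \emph{rivals} of two kinds.
\begin{itemize}
\item For each view $f$ and each $\sigma\in\Omega_t$ there is a rival
$b_{f,\sigma}$. It is \emph{backed} by the triples whose value $x$ in view
$f$ has $\sigma(x)=1$, and by the counterweights whose value $x$ in view $f$
has $\sigma(x)=-1$.
\item For each $x\in\Zq$ there is a rival $b_x$. It is backed by the free
voters and by the tokens whose value in view~1 lies in
$\{x+1,\dots,x+q/2-D\}$.
\end{itemize}
Let $B_v$ be the set of rivals backed by~$v$. There are $n=3M+2$ votes.
\begin{center}
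\begin{tabular}{|c||l|c|l|}
\hline
\# & For each \ldots & number of voters & ranking\\ \hline\hline
1 & token or free voter $v$ & $1$ &
 $\ast^{3M}\ \ B_v\ \ \ast^{|B|-|B_v|}\ \ p\ \ c\ \ \cdots$\\ \hline
2 & & $M+2$ & $c\ \ \ast^{3M-1}\ \ B\ \ \cdots$\\ \hline
3 & $i\in[M]$ & $1$ &
 $\ast^{3i-3}\ \ z\ \ p\ \ c\ \ \ast^{3M-3i}\ \ B\ \ \cdots$\\ \hline
\end{tabular}
\end{center}
\end{construction}

\begin{lemma}
For every constant $\lambda>0$, Bucklin voting is resistant with margin
$\lambda\sqrt{n\ln n}$ to the five control types in part~4 of
Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Use Construction~\ref{con:voter}, distinguishing $p$ in the constructive
cases and $c$ in the destructive case. The limit on adding or deleting
is~$n$. For adding voters, the counterweights are registered and all others
form the pool. We have $n=\Theta(q)$ with constants independent of~$\kappa$,
so $r=D-1$ exceeds $\lambda\sqrt{n\ln n}$ if $\kappa$ is large enough.

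Let $L=3M+|B|$. Note that in a list with $s\geq2$ voters from group~2,
candidate $c$ leads everyone else by at least $s-1$ on each level in $[3M]$.
Indeed, a dummy has at most one point on such a level, and at most one vote
of group~3 counts for $z$ or $p$ without counting for~$c$.

\yes Let $V_1$ consist of a perfect matching, all counterweights, and all
free voters. Then $|V_1|=2q+2D$, and every rival has exactly $q$ backers
in~$V_1$. After $r$ replacements, $p$ alone has a majority on level $L+1$.
This settles adding and deleting voters.

Let $V_2$ be the other voters. In $V_2$, candidate $c$ leads by at least
$M+1>2r$ on each level in $[3M]$, and has $2M+2>n/2+r$ points on level~$3M$.
So $c$ is the unique winner despite $r$ replacements. In the final round,
$2M>n/2+r$ voters prefer $p$ to~$c$.

\no We claim that in every nonempty sublist of $V$ some rival has a majority
on level~$L$. On this level, groups 2 and~3 give a point to every rival, so
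it suffices to consider nonempty sublists of group~1. Suppose that one with
token set $T$ and $\varphi$ free voters is a counterexample. Averaging over
the rivals $b_x$ gives
\[
\varphi+\Bigl(\frac12-\frac Dq\Bigr)|T|\leq\frac{\varphi+|T|}{2},
\qquad\text{that is,}\qquad \varphi\leq\frac{2D|T|}{q}.
\]
In particular, $T\neq\emptyset$. By Lemmas \ref{lem:signs}
and~\ref{lem:tokens}, there are $f$ and $\sigma\in\Omega_t$ with
\[
\langle\sigma,y^T_f\rangle\geq\eta|T|\sqrt{t/(6q)}>2D|T|/q\geq\varphi .
\]
But $\langle\sigma,y^T_f\rangle-\varphi$ is the number of voters in the list
who back $b_{f,\sigma}$, minus the number who do not. This proves the claim.

So every nonempty sublist is decided by level~$L$. In the first $L$
positions, $p$ occurs only directly behind~$z$. Hence $p$ wins no sublist,
and all constructive actions fail.

For the destructive case, take any partition. Some part has at least two
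voters from group~2 and has more voters from groups 2 and~3 than from
group~1. If both parts have two voters from group~2, this follows by
averaging, and otherwise one part has at least $M+1$ of them. In this part
$c$ has a majority on level $3M$ and leads on all levels up to there, so $c$
is its unique winner. The other finalist, if there is one, is not~$p$, and
therefore precedes $c$ in at most $M<n/2$ votes. So $c$ wins the final
round.
\end{proof}

\subsubsection*{A matching algorithm}

Suppose that $x$ has a majority on level $\ell$ in a list~$U$. Then $a$ is
not a winner if
\begin{equation}\label{eq:block}
\score^\ell(a)\leq\score^\ell(x)-1
\qquad\text{and}\qquad
\score^{\ell-1}(a)\leq|U|/2 ,
\end{equation}
where the second inequality is omitted for $\ell=1$. An inequality holds
\emph{with slack $s$} if it holds and its sides differ by at least~$s$. We
first show that robustness forces slack.

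\begin{lemma}\label{lem:slack}
Let $x$ be a level~$\ell$ winner of $(C,U)$, and let $r\geq8$ be an integer.
\begin{enumerate}
\item If replacing at most $r$ votes cannot make $a$ the unique winner, then
\eqref{eq:block} holds for $a$ with slack $r-2$.
\item If $|U|\geq r$ and replacing at most $r$ votes cannot produce more
than one winner, then each inequality in \eqref{eq:block} holds with slack
$\lfloor r/8\rfloor$ for all but at most eight candidates~$a$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, suppose that the claim fails for the inequality on level
$j\in\{\ell,\ell-1\}$. Nobody has a majority on level $j-1$.

For part~1, the failure means that $\score^j(a)+r-1$ exceeds both $|U|/2$
and all level~$j$ scores. Move $a$ to the top of $r-1$ votes that rank $a$
below position~$j$, or of all such votes if there are fewer. No other
candidate gains a point on any level, and $a$ becomes a winner.

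If some $b$ ties with~$a$, then both have level~$j$ score $|U|$, so
$j\geq2$, and neither has a majority on level $j-1$. Each of them thus
occupies position $j$ in at least half of the votes, and hence in exactly
half. Moving $a$ from position $j$ to the top in one more vote makes $a$ the
only candidate with a majority on level $j-1$. Either way, $r$ replacements
make $a$ the unique winner, a contradiction.

For part~2, let $s=\lfloor r/8\rfloor\leq|U|/8$. Let $\mu$ be the maximum of
$\lfloor|U|/2\rfloor+1$ and all level~$j$ scores. The failure means that
nine candidates have level~$j$ score at least $\mu-s$. Two of them, $a$
and~$b$, occupy position $j$ in at most $|U|/8$ votes each. Therefore
\[
\mu\leq\score^j(a)+s\leq|U|/2+|U|/8+s\leq3|U|/4 .
\]
So at least $\mu-\score^j(a)+|U|/4$ votes rank $a$ below position~$j$.
Choose $\mu-\score^j(a)\leq s$ of them that do not have $b$ in position~$j$,
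and swap $a$ into that position. Now $a$ occupies it in at most $|U|/4$
votes, so we can do the same for $b$ without displacing~$a$. The levels
below $j$ are unchanged, $a$ and $b$ have $\mu$ points on level~$j$, and
nobody has more. Thus $2s\leq r$ replacements produce two winners, a
contradiction.
\end{proof}

\begin{lemma}\label{lem:round}
There is a constant $\lambda_1$ with the following property. Let
$|Y|\leq n$. Consider at most 17 equations and at most $4m$ inequalities for
an unknown $X\subseteq Y$, each comparing $|X\cap A|$, for a given
$A\subseteq Y$, with a given number. If some solution satisfies all the
inequalities with slack $\lambda_1\sqrt{n\ln m}$, then a solution can be
found in polynomial time.
\end{lemma}

\begin{proof}
The sets in the equations cut $Y$ into at most $2^{17}$ cells. Try all
choices of the number of elements of $X$ in each cell. For the right choice,
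linear programming finds a vector in $[0,1]^Y$ that has these cell sums and
satisfies the inequalities with the promised slack. Round it by
Theorem~\ref{thm:raghavan}. This changes every cell sum, and every sum in an
inequality, by at most $\Delta=O(\sqrt{n\ln m})$. Restore each cell sum by
adding or removing at most $\Delta$ elements. The equations now hold, and
each inequality has lost at most $(2^{17}+1)\Delta$ of its slack.
\end{proof}

\begin{lemma}
Part~5 of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Let $r=\lfloor\lambda_0\sqrt{n\ln m}\rfloor$, where $\lambda_0$ is so large
that $r\geq8$ and $\lfloor r/8\rfloor\geq\lambda_1\sqrt{n\ln m}$. Fix an
$r$-robust action.

An action is described by the set $X$ of voters who are added, kept, or put
into~$V_1$. Each score in a resulting list is a constant plus or minus some
$|X\cap A|$. We guess a constant number of candidates, levels, and scores of
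the robust action, together with~$|X|$. We fix $|X|$ and the guessed scores
by equations and apply Lemma~\ref{lem:round}. There are polynomially many
guesses, and each output can be tested for success.

We say that we \emph{exclude} a set $F$ of candidates from a nonempty list
if we guess a winner $x$ of that list, its level $\ell$, and
$\score^\ell(x)$, and impose \eqref{eq:block} for all $a\in F$. No member of
$F$ then wins the corresponding list of the output. By
Lemma~\ref{lem:slack}, the required slack is available if, under the robust
action, the adversary cannot make any member of $F$ the unique winner of
that list.

\emph{Adding or deleting voters.} With distinguished candidate~$p$, exclude
$C-\{p\}$.

\emph{Constructive partition in model TE.} Test the partition with an empty
part directly, and assume that both parts are nonempty. In one part,
say~$V_1$, the adversary cannot make any candidate other than $p$ the unique
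winner, since otherwise $p$ could be kept out of the final round. Let $F$ be
the set of all $a\neq p$ such that $p$ is not the unique winner of
$(\{p,a\},V)$. The adversary cannot make a member of $F$ the unique winner
of~$V_2$. Exclude $C-\{p\}$ from $V_1$ and $F$ from~$V_2$. In the output,
$p$ advances and beats the other finalist, if there is one.

\emph{Destructive partition in model TE.} Let $c$ be distinguished, and
again assume that both parts are nonempty. If the adversary can make $c$ the
unique winner of neither part, exclude $\{c\}$ from both.

Otherwise, say that $c$ can be made the unique winner of~$V_1$. Then the
adversary can neither make $c$ win $V_2$ nor produce a tie there. Thus
$|V_2|>r$. Moreover, $V_2$ has a unique winner $x\neq c$, on some
level~$\ell$, and $c$ is not the unique winner of $(\{c,x\},V)$. Every
partition in which $x$ is the unique winner of the second part is therefore
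successful. By part~2 of Lemma~\ref{lem:slack}, the inequalities
\eqref{eq:block} for $V_2$ have enough slack with at most 16 exceptions, one
of which concerns $\score^\ell(x)$ itself. Guess the exceptional scores, fix
them by equations, and impose the remaining inequalities. In the output, $x$
is the unique winner of the second part.

For the last claim, suppose that one of the five resistances holds with a
margin $r(n)=\omega(\sqrt{n\ln n})$, and fix $\theta>0$. If $n\leq m^\theta$,
try all of the at most $2^n$ actions. Otherwise $\ln m<\theta^{-1}\ln n$, so
the algorithm above applies unless $n$ is below a constant, in which case we
again try all actions. This decides the instances produced by the reduction
in time $2^{m^\theta}$ times a polynomial. Since $m$ is polynomial in the
input length and $\theta$ is arbitrary, the claim follows.
\end{proof}

\subsubsection*{Partition of voters when ties promote}

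The algorithm relies on there being at most two finalists. In the next
construction, the voters of group~1 offer one cluster of candidates after
another, each with at most one point more than the previous one. The first
cluster that is one point short of a majority is completed by the voters of
group~2, each of whom promotes a candidate of his or her own. Groups 4--6
then test in the final round whether these candidates form a matching.

\begin{construction}\label{con:tp}
Let $E$ be the set of conflicting pairs. Each triple lies in at most
$\rho=3\beta$ of them. Let
\[
g=\lfloor\delta q/4\rfloor,\qquad r=\lfloor g/(10\rho)\rfloor-1\geq1,
\qquad n_0=2N+q+2g,
\]
and choose an even constant $\Lambda$ with $n_0+r\leq\Lambda g/10$. The
candidates are $p$, $h_1$, $h_2$, $z$, dummies, and the set
$A=\{a_{i,j}:i\in[2q],\,j\in[N]\}$, which has a fixed order. Let
$A_j=\{a_{i,j}:i\in[2q]\}$.

Divide the first $L=2q(N+1)$ positions into $2q$ consecutive \emph{phases}
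of length $N+1$, and let $P=L+4q+3$. Every vote has $z$ in position $P+1$.
\begin{center}\small
\begin{tabular}{|c||l|c|p{5.3cm}|p{3.3cm}|}
\hline
\# & For each \ldots & number & among the first $P$ positions & after $z$\\
\hline\hline
1 & $k\in[2q]$ & $1$ &
 $a_{i,1}\ \cdots\ a_{i,N}$ in the first $N$ positions of each phase
 $i\geq k$ & $\cdots$\\ \hline
2 & $j\in[N]$ & $1$ &
 $a_{i,j}$ in the last position of each phase $i$ & $\cdots$\\ \hline
3 & & $N-q+2g$ & & $\cdots$\\ \hline
4 & $\{j,j'\}\in E$ & $\Lambda$ &
 $A_j\ A_{j'}\ p$ in positions $L+3$ to $P$ &
 rest of $A$ reversed, $\cdots$\\ \hline
5 & & $2g\Lambda$ & $p$ in position $P$ & $A\ \ \cdots$\\ \hline
6 & & $(|E|-g)\Lambda$ & & $A\ \ p\ \ \cdots$\\ \hline
\end{tabular}
\end{center}
In addition, groups 1 and~2 have $h_1$ in position $L+1$ and $h_2$ in
position $L+2$. In each of groups 4--6, half of the voters have $h_1$ in
position $L+1$, and the other half have $h_2$ in position $L+2$. All other
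positions up to $P$ hold dummies.
\end{construction}

Groups 1--3 contain $n_0$ voters, so $n=\Lambda(2|E|+g)+n_0=O(q)$ and
$r=\Omega(n)$. We will use that
\begin{equation}\label{eq:half}
\Lambda(|E|+0.5g)\leq n/2\leq\Lambda(|E|+0.55g)
\qquad\text{and}\qquad 2\rho\leq\rho(r+1)\leq g/10 .
\end{equation}

\begin{lemma}
Bucklin voting is resistant with margin $\Omega(n)$ to constructive control
by partition of voters in model TP.
\end{lemma}

\begin{proof}
Use Construction~\ref{con:tp} with distinguished candidate~$p$.

\yes Let $S$ be a perfect matching. Let $V_2$ consist of group~1 and the
voters $j\in S$ of group~2, and let $V_1$ be the rest. We allow $r$
replacements in each of the three elections.

In $V_1$, before replacements, the level~$P$ scores are $\Lambda(|E|+2g)$
for~$p$, exactly $|V_1|/2-g$ for each of $h_1$ and~$h_2$, and at most
$\Lambda\rho+1$ for everyone else. After replacements, $p$ alone has a
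majority on this level.

In $V_2$, after replacements, $a_{2q,1}$ has at least $2q-r>|V_2|/2$ points
on level~$L$, and candidates outside $A$ have at most $r+1$. So the winners
form a nonempty set $W\subseteq A$, and the deciding level $\ell$ lies in
some phase~$i$. Each winner occupies position $\ell$ in some vote. The
replaced votes account for at most $r$ winners, and the unreplaced votes of
group~1 for at most one. All other winners are of the form $a_{i,j}$ with
$j\in S$. As $S$ is a matching, at most $\rho(r+1)$ pairs $\{j,j'\}\in E$
have $|W\cap(A_j\cup A_{j'})|\geq2$.

Consider the final round after replacements. If $|W|\leq2$, then groups 4
and~5 give $p$ at least $\Lambda(|E|-2\rho+2g)-r>n/2$ first places. So let
$|W|\geq3$. By \eqref{eq:half}, we obtain the following bounds.
\begin{itemize}
\item On level~1, each member of $W$ has at most
$\Lambda(|E|-g+\rho)+n_0+r<n/2$ points.
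\item On level~2, $p$ has at least
$\Lambda(|E|-\rho(r+1)+2g)-r\geq\Lambda(|E|+1.8g)>n/2$ points.
\item On level~2, the last member of $W$ gets nothing from the unreplaced
votes of groups 5 and~6. It has at most $\Lambda(|E|+0.1g)$ points.
\item On level~2, any other $a_{i',j}\in W$ scores in an unreplaced vote of
group~4 only if the pair of that vote contains~$j$. It has at most
$\Lambda(|E|+g+\rho)+n_0+r\leq\Lambda(|E|+1.2g)$ points.
\end{itemize}
Thus $p$ is the unique winner.

\no Take a partition in which $p$ advances, say from~$V_1$. Because of~$z$,
this subelection is decided by level $P+1$, and so $p$ wins on level~$P$. In
particular $|V_1|\geq2$, so no dummy wins. Only dummies share position $P$
with~$p$, and hence $p$ is the only winner of~$V_1$.

For a list $U$, let $\chi(U)$ be its number of voters from groups 1 and~2
minus its number from group~3. In $U$ we have
\[
\score^{L+2}(h_1)+\score^{L+2}(h_2)=|U|+\chi(U).
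\]
Nobody has a majority on level $L+2$ in~$V_1$, so $\chi(V_1)\leq0$. This has
two consequences. First, $V_1$ has at most $N-q+2g$ voters from group~2.
Hence the set $S$ of all $j$ whose voter in group~2 lies in $V_2$ has
$|S|\geq q-2g\geq2$. Second, $\chi(V_2)\geq\chi(V)=3q-2g>0$, so $V_2$ is
decided by level $L+2$.

If $V_2$ is decided on level $L+1$ or $L+2$, its unique winner is $h_1$
or~$h_2$. Each of them precedes $p$ in at least $(n+\chi(V))/2>n/2$ votes,
so $p$ loses the final round.

Otherwise $V_2$ is decided by level~$L$. Let
$\mu=\lfloor|V_2|/2\rfloor+1\geq2$, and let $k_i$ count the voters
$k\leq i$ of group~1 that lie in~$V_2$. The score of $a_{i,j}$ is zero
before phase~$i$, and at most $k_i$ before the last position of that phase.
From that position up to level~$L$, it is $k_i+1$ if $j\in S$ and $k_i$ if
not. Since someone reaches $\mu$ points, there is a least $i$ with
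$k_i\geq\mu-1$. The sequence $k_0=0,k_1,k_2,\dots$ grows in steps of at most
one, so $k_i=\mu-1$. The winners of $V_2$ are therefore exactly the members
of $W=\{a_{i,j}:j\in S\}$.

By Lemma~\ref{lem:gap}, $S$ contains at least $\delta q-2g\geq2g$
conflicting pairs. In the final round, $p$ is below position~2 in the votes
of group~4 for these pairs, and in all of group~6. So
$\score^2(p)\leq\Lambda|E|+n_0<n/2$. Groups 5 and~6 give the first member of
$W$ a level~2 score of at least $\Lambda(|E|+g)>n/2$. Hence $p$ loses.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusions and Open Questions}\label{sec:concl}

Each of the 19 resistances of~\cite{EPR10,EFRS15} can be strengthened, but
to very different degrees. Fifteen survive a linear margin, and six of these
survive any fixed fraction of the votes below one half. The other five end
at order $\sqrt{n\log n}$, unless NP has subexponential algorithms. For
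constructive partition of voters, the tie-handling rule decides which of the
two regimes applies. These are worst-case results, and most of our
reductions use many more candidates than voters.

We do not know the best constants in the nine linear bounds for partition.
We have also not determined the margin for destructive partition of voters
in model TP. Our algorithm does not cover this case, because a candidate who
loses to each finalist separately may still win against all of them
together.

\appendix
\section{Known Results Used in Section~\ref{sec:results}}

\begin{theorem}[\cite{Pet94}]\label{thm:petrank}
There are constants $\beta$ and $\delta>0$ for which the following is
NP-hard. Given an instance of three-dimensional matching with three parts of
size $q$ and with each element in at most $\beta$ triples, distinguish the
case that it has a perfect matching from the case that every matching has
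size at most $(1-\delta)q$.
\end{theorem}

\begin{theorem}[\cite{ABI86}]\label{thm:abi}
In time polynomial in~$q$, one can construct a list of vectors in
$\{-1,1\}^q$ such that any four coordinates of a uniformly chosen member are
independent and uniform.
\end{theorem}

\begin{theorem}[\cite{Erd45}]\label{thm:erdos}
If $J$ nonzero real numbers are given independent uniform signs, then their
sum takes no value with probability above
$\binom{J}{\lfloor J/2\rfloor}2^{-J}\leq(J+1)^{-1/2}$.
\end{theorem}

The next statement is the existence of explicit regular expanders of every
size (see, e.g.,~\cite{Din07}), with the adjacency matrix written as a sum
of permutation matrices.

\begin{theorem}\label{thm:expander}
There are constants $k$ and $\alpha>0$ such that, in time polynomial in~$q$,
one can construct permutations $\pi_1,\dots,\pi_k$ of $\Zq$ with
$\sum_h|\pi_h(Q)\setminus Q|\geq\alpha\min(|Q|,q-|Q|)$ for all
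$Q\subseteq\Zq$.
\end{theorem}

\begin{theorem}[\cite{Rag88}]\label{thm:raghavan}
Given a rational vector $\xi\in[0,1]^n$ and sets
$A_1,\dots,A_M\subseteq[n]$, one can find in deterministic polynomial time a
set $X\subseteq[n]$ such that $|X\cap A_i|$ differs from
$\sum_{v\in A_i}\xi_v$ by $O(\sqrt{n\ln(2M)})$ for every~$i$.
\end{theorem}

\end{document}
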